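# Blurry Bunching, Sharp Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

Bertanha, McCallum, and Seegert (2023) bound the elasticity of income at a kink by limiting the slope of the density of unobserved heterogeneity. Their theorem needs an exact mass point, which optimization frictions destroy. This paper removes that requirement. Agents may respond to an unknown smoothed version of the tax schedule, and income may contain an additive error with an unknown log-concave distribution. I derive the sharp identified set in closed form and recover their theorem as a special case. The lower bound uses no deconvolution, excluded window, or information on the size of the frictions. The upper bound needs a window that contains the frictions. For sub-Gaussian errors, the loss from frictions has the smallest possible order up to a logarithm, even if the kink is known to be perceived exactly. I also give sharp bounds for arbitrary errors that affect only bunchers, and confidence intervals valid in finite samples.

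## 1 Introduction

A kink in a schedule of incentives draws agents toward the point where the slope changes. Since Saez (2010) and Chetty et al. (2011), the resulting excess mass has been a leading source of elasticity estimates. Blomquist et al. (2021) show that this mass is uninformative unless the distribution of heterogeneity is restricted. Bertanha, McCallum, and Seegert (2023), henceforth BMS, assume that its probability density function (PDF) is Lipschitz with constant $M$. Their Theorem 2 then gives closed-form bounds on the elasticity.

The inputs to that theorem are the size of a mass point and the limits of the PDF on either side. Tax data usually show a hump instead of a mass point. BMS leave a theory for this case to future work. In their application they filter the data, assuming that errors affect only bunchers, that the errors have known support, and that the cumulative distribution function (CDF) of income is locally a polynomial with a jump.

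This paper makes three contributions. The first, and main, one is the sharp identified set with frictions (Theorem 1). The lower bound is an explicit functional of the observed distribution. It is valid for normal, uniform, Laplace, logistic, and all other log-concave errors, whatever their location and scale. The argument has two steps. Log-concave errors turn out to be observationally equivalent to a further smoothing of the kink. Smoothing, in turn, can only raise the density of income at a given rank above the density of ability at that rank. The data thus place a ceiling on the latent density, and the largest admissible density under the ceiling gives the smallest elasticity.

The second contribution concerns narrower and alternative models of frictions. Theorem 2 bounds the distance between the lower bound and the true elasticity, and shows that knowing the kink is perceived exactly would not improve its order by more than a logarithm. Theorem 3 gives the sharp set in the model behind the BMS filter, without the polynomial assumption.

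The third contribution is inference (Theorem 4). The confidence interval needs no bandwidth and has finite-sample coverage. Under mild conditions its lower end converges at rate $(\log n/n)^{1/3}$ even with normal errors, for which deconvolution of a density has logarithmic rates (Fan, 1991).

The closest work after BMS is Goff (2026). He allows heterogeneous responses, which I do not, and derives bounds from concavity restrictions. He accommodates diffuse bunching by extrapolating over a larger region. Corollary 1 shows that my lower bound dominates the Lipschitz version of that strategy. Huang (2026) obtains minimax rates for shrinking kinks with an exact mass point. Song (2025) obtains point identification from analytic densities. Anagol et al. (2024) and Aronsson et al. (2024) estimate parametric models of frictions. BMS also mention work in progress on deconvolution by Cattaneo and coauthors, which I have not seen. I know of no earlier sharp bound that leaves both the distribution and the range of the errors unknown.

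Several tools are borrowed. Lemma 1 is a version of the fact that log-concave convolution preserves the dispersive order (Lewis and Thompson, 1981; Lynch et al., 1983), proved by the sign-change argument of Karlin (1968). Writing a density as a function of rank follows Parzen (1979), and the envelope formula follows McShane (1934). The confidence interval uses ideas of Donoho (1988) and Dümbgen and Walther (2008).

Section 2 sets up the model, and Section 3 reduces the identification problem to one about ranks. Section 4 states the results, Section 5 gives a numerical illustration, and Section 6 concludes. Proofs are in Appendix A.

## 2 Utility Maximization Subject to Frictions

### 2.1 Model Setup

The marginal tax rate rises from $t_0$ to $t_1$ at log income $k$. Let $s_j=\log(1-t_j)$ and $\Delta=s_0-s_1>0$. An agent with ability $N^*$ and elasticity $\varepsilon$ chooses income $Y$ to maximize

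$$\mathcal C(Y)-\frac{N^*}{1+1/\varepsilon}\left(\frac{Y}{N^*}\right)^{1+1/\varepsilon},$$

where $\mathcal C$ is the concave budget frontier that agents perceive. Write $y=\log Y$ and $n^*=\log N^*$, with $y=n^*$ if $\varepsilon=0$.

Let $s(v)$ be the log of the right derivative of $\mathcal C$ at $\exp(v)$. I call the kink *exact* if $s=s_0$ below $k$ and $s=s_1$ from $k$ on. The researcher observes the CDF $G$ of $\tilde y=y+e$, where $e$ is an error. Let $\mathcal F_M$ be the set of CDFs whose PDF is $M$-Lipschitz on $\mathbb R$, where $0<M<\infty$.

**Assumption 1.**

1. The CDF of $n^*$ belongs to $\mathcal F_M$.
2. The function $s$ is nonincreasing and right-continuous, with $s(-\infty)=s_0$ and $s(\infty)=s_1$.
3. The error $e$ is independent of $n^*$, and it is either zero or has a log-concave PDF.

Neither $s$ nor the distribution of $e$ is known. Any knowledge about their reach is summarized by a *window* $W$. This is either $\mathbb R$, which imposes nothing, or a compact interval $[w_-,w_+]$ containing $k$.

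**Assumption 2.** If $W$ is compact, there are $k_-\le k\le k_+$ and $e_-\le0\le e_+$ such that $s=s_0$ on $(-\infty,k_-)$, $s=s_1$ on $[k_+,\infty)$, $e\in[e_-,e_+]$, and $[k_-+e_-,\,k_++e_+]\subseteq W$.

The identified set $\Upsilon_W(G)$ consists of all $\varepsilon\ge0$ for which some model satisfying both assumptions generates $G$. The setting of BMS is $W=\{k\}$.

### 2.2 Model Solution

Let $T=\varepsilon\Delta$. Counterfactual income is $y_0=n^*+\varepsilon s_0$, with CDF $F_0\in\mathcal F_M$ and PDF $f_0$. The objective is strictly concave, so $y\le v$ if and only if its right derivative at $\exp(v)$ is nonpositive. That condition reads $n^*\le v-\varepsilon s(v)$. The CDF of $y$ is therefore

$$F_y(v)=F_0\big(v+a(v)\big),\qquad a(v)=\varepsilon\,[s_0-s(v)].\tag{1}$$

The displacement $a$ increases from $0$ to $T$. Conversely, every right-continuous nondecreasing $a$ with these limits comes from some concave $\mathcal C$.

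With an exact kink, $y$ has mass $B=\int_k^{k+T}f_0$ at $k$. Elsewhere it has density $f_y(v)=f_0(v+T\,\mathbb I\{v>k\})$.

## 3 Identification

### 3.1 Bounds Without Frictions

For $b_-,b_+,B\ge0$, define

$$\underline T(b_-,b_+,B)=\frac{2\left[(b_-^2+b_+^2)/2+MB\right]^{1/2}-b_--b_+}{M},$$

$$\overline T(b_-,b_+,B)=\frac{b_-+b_+-2\left[(b_-^2+b_+^2)/2-MB\right]^{1/2}}{M},$$

with $\overline T=\infty$ if $2MB\ge b_-^2+b_+^2$. Infinite endpoints are excluded from intervals throughout.

Theorem 2 of BMS takes $b_\pm=f_y(k^\pm)$. It states that $\varepsilon\in[\underline T/\Delta,\overline T/\Delta]$ if $|b_+^2-b_-^2|\le2MB$, and that no elasticity fits otherwise. With frictions, none of the three inputs is observed.

### 3.2 Errors Act Like a Smoother Kink

Let $H$ be the CDF of $y_0+e$, and let $h$ be its PDF.

**Lemma 1.** *Under Assumptions 1 and 2:*

*(a) $H\in\mathcal F_M$. If $W$ is compact, then $G(v)=H(v)$ for $v<w_-$ and $G(v)=H(v+T)$ for $v\ge w_+$. This part does not need log-concavity.*

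*(b) There is a nondecreasing $\tilde a:\mathbb R\to[0,T]$ such that $G(v)=H(v+\tilde a(v))$ for all $v$.*

Noisy data therefore have the form (1), with the same $M$ and no larger total displacement. There is no need to remove the error.

### 3.3 The Slope Restriction in Terms of Ranks

The displacement is unknown, so we cannot compare the densities of $G$ and $H$ at a given income. We can compare them at a given rank, because $v\mapsto v+\tilde a(v)$ preserves ranks. The next lemma expresses the slope restriction on that scale.

**Lemma 2.**

*(a) If $H'=h\ge0$ is $M$-Lipschitz on an interval, then $|h(x)^2-h(x')^2|\le2M|H(x)-H(x')|$ on that interval.*

*(b) Let $\rho\ge0$ be a function on an interval $J$ such that $\rho^2$ is $2M$-Lipschitz and $1/\rho$ is integrable on compact subsets of $J$. Let $R$ be a primitive of $1/\rho$. Then $R^{-1}$ has derivative $\rho\circ R^{-1}$ on $R(J)$, and this derivative is $M$-Lipschitz.*

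## 4 Solutions

### 4.1 Nonparametric Bounds With Frictions

Every CDF $G$ has a derivative $p$ almost everywhere (a.e.), even if it has mass points. For a rank $u\in[0,1]$, define the *envelope*

$$\bar\rho(u)=\Big[\operatorname*{ess\,inf}_{v\in\mathbb R}\big\{p(v)^2+2M|u-G(v)|\big\}\Big]^{1/2},\tag{2}$$

where the essential infimum refers to Lebesgue measure. Define also

$$L(G)=\sup_{v\le v'}D(v,v'),\qquad D(v,v')=\int_{G(v)}^{G(v')}\frac{du}{\bar\rho(u)}-(v'-v).\tag{3}$$

For compact $W$, let $u_-=\mathbb P(\tilde y<w_-)$, $u_+=G(w_+)$, and $B_W=u_+-u_-$. Let $p_-$ and $p_+$ be the limits of $p$ at $w_-$ and $w_+$ from outside $W$, and set

$$U_W(G)=\overline T(p_-,p_+,B_W)-|W|.$$

**Theorem 1.** *Let $G$ be any CDF.*

*(i) For every window $W$, each $\varepsilon\in\Upsilon_W(G)$ satisfies $\varepsilon\ge L(G)/\Delta$.*

*Suppose in addition that $p>0$ a.e. on $W$.*

*(ii) If $W=\mathbb R$, then $\Upsilon_W(G)=[L(G)/\Delta,\ \infty)$.*

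*(iii) If $W$ is compact, then $\Upsilon_W(G)$ is nonempty if and only if*

- *(C1) $G$ has an $M$-Lipschitz PDF on each of $(-\infty,w_-)$ and $(w_+,\infty)$;*
- *(C2) $\bar\rho(u_-)=p_-$ and $\bar\rho(u_+)=p_+$;*
- *(C3) $\int_{u_-}^{u_+}du/\bar\rho(u)<\infty$.*

*In that case $L(G)=\int_{u_-}^{u_+}du/\bar\rho(u)-|W|$, and*

$$\Upsilon_W(G)=\left[\frac{L(G)}{\Delta},\ \frac{U_W(G)}{\Delta}\right].$$

To interpret (3), take the agents with observed incomes between $v$ and $v'$. The latent density at rank $u$ is at most $\bar\rho(u)$, so without the kink their ranks would occupy an interval at least as long as the integral. In the data they occupy an interval of length $v'-v$. The difference is compression caused by the tax, and it cannot exceed $\varepsilon\Delta$.

The condition $p>0$ is used only for sharpness. It holds whenever the PDF of ability is positive, and it is vacuous when $W=\{k\}$. Part (ii) shows that a finite upper bound requires some limit on the frictions.

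**Corollary 1.**

*(i) For $W=\{k\}$, Theorem 1 gives exactly the set in Theorem 2 of BMS, including its empty and unbounded cases.*

*(ii) If $p>0$ a.e., then $L(G)>0$ if and only if $G\notin\mathcal F_M$.*

*(iii) For compact $W$, the bounds $\underline T(p_-,p_+,B_W)-|W|\le T\le U_W(G)$ hold even without log-concavity. The first of them never exceeds $L(G)$.*

The lower bound in part (iii) treats the window as a single block and extrapolates across it. It tends to $-\infty$ as the window grows, whereas $L(G)$ does not depend on the window. That gain does require a restriction on the shape of the error.

**Example 1.** Let the kink be exact, with $k=0$, $M=T=1$, and $f_0(x)=(1-|x-\tfrac12|)_+$. Let $e=\pm\tfrac12$ with equal probabilities, which violates log-concavity. Then $p>0$ a.e. on $(-1,1)$, and $G$ has two mass points of size $3/8$, each with side limits $1/4$.

The ranks of each mass point contribute at least $\underline T(\tfrac14,\tfrac14,\tfrac38)=(\sqrt7-1)/2$ to the integral in $D(-1,1)$. The other ranks contribute at least $2$, because $\bar\rho(G(v))\le p(v)$ a.e. Hence $L(G)\ge\sqrt7-1>T$.

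### 4.2 The Cost of Frictions

Theorem 1 is sharp when the perceived schedule is unknown. A researcher who believes that the kink is exact may ask how much is lost by using it.

**Theorem 2.** *Suppose Assumption 1 holds, the kink is exact, and $c=f_0(k)>0$.*

*(i) For every positive $\delta\ge\max\{T,\mathbb E|e|\}$,*

$$0\le T-L(G)\le\frac{37M\delta^2+5B\,\mathbb P(|e|>\delta)}{c}.$$

*(ii) If $e\to0$ in probability with $f_0$ and $T$ fixed, then $L(G)$ converges to the BMS value $\underline T(f_y(k^-),f_y(k^+),B)$.*

*(iii) Let $\sigma>0$ and $M\sigma^2\le2cT$. Suppose $f_0$ is $(M/2)$-Lipschitz and equals $c$ on $[k-\sigma,k+T+\sigma]$. Then there is a log-concave error for which $G$ is also generated by a second model that satisfies Assumption 1, has an exact kink, and has total displacement*

$$T'\le T-\min\left\{\frac T2,\ \frac{M(T^2+\sigma^2)}{16c}\right\}.$$

*The errors in both models satisfy $\mathbb P(|e|>x)\le2\exp(-x^2/(4\sigma^2))$.*

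For errors with this tail bound, apply (i) with $\delta=T+4\sigma\sqrt\Lambda$, where $\Lambda=\log(3+1/(M\sigma^2))$. The loss is then at most a universal constant times $M(T^2+\sigma^2\Lambda)/c$, and it never exceeds $T$. By (iii), any lower bound that is valid for exact kinks suffers a worst-case loss of the same order, apart from the factor $\Lambda$.

### 4.3 Errors That Affect Only Bunchers

The BMS filter is based on a different model. The kink is exact, and

$$\tilde y=y+\mathbb I\{y=k\}\,e,\qquad k+e\in W=[w_-,w_+],\qquad w_-<k<w_+.\tag{4}$$

Here I assume only $F_0\in\mathcal F_M$. The error may have any distribution and may depend on ability. Condition (C1) is clearly necessary. For $x\in[w_-,w_++T]$, let

$$\bar f_T(x)=\operatorname*{ess\,inf}_{v\in\mathbb R}\big\{p(v)+M\,|x-v-T\,\mathbb I\{v>k\}|\big\},$$

$$\underline f_T(x)=\max\{p_--M(x-w_-),\ p_+-M(w_++T-x),\ 0\}.$$

Let $q(v)$ be the essential infimum of $p(z)+M|v-z|$ over $z$ on the same side of $k$ as $v$. Write $q_\pm=q(k^\pm)$, and let $E=B_W-\int_Wq$ be the mass that lies above $q$ in the window.

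**Theorem 3.** *Suppose (C1) holds. The elasticity $T/\Delta$ is consistent with $G$ in model (4) if and only if*

$$\underline f_T\le\bar f_T\quad\text{and}\quad\int_{w_-}^{w_++T}\underline f_T\ \le\ B_W\ \le\ \int_{w_-}^{w_++T}\bar f_T.\tag{5}$$

*If $q(w_\pm)=p_\pm$ and $|q_+^2-q_-^2|\le2ME$, the identified set is $[\underline T(q_-,q_+,E)/\Delta,\ U_W(G)/\Delta]$.*

In the latter case, the sharp lower bound is the BMS formula with $q$ in place of the fitted polynomial density.

### 4.4 Confidence Intervals

Return to Assumptions 1 and 2. Let $P_n$ and $G_n$ be the empirical measure and CDF of $n$ independent draws of $\tilde y$. For $\alpha\in(0,1)$ and an interval $I$, set

$$\gamma=2\left[\frac{\log(8(2n+1)^3/\alpha)}{n}\right]^{1/2},\qquad \overline P(I)=\big(\sqrt{P_n(I)}+\gamma\big)^2,\qquad \underline P(I)=\big(\sqrt{P_n(I)}-\gamma\big)_+^2.$$

The sample versions of (2) and (3) are

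$$\hat\rho(u)^2=\inf_{v<v'}\left\{\left(\frac{\overline P((v,v'])}{v'-v}\right)^2+2M\Big[\max_{z\in\{v,v'\}}|u-G_n(z)|+\gamma\Big]\right\},$$

$$\hat L=\sup_{v\le v'}\left\{\int_{[G_n(v)+\gamma,\ G_n(v')-\gamma]}\frac{du}{\hat\rho(u)}-(v'-v)\right\},$$

where an integral over an empty set is zero.

If $W=\mathbb R$, let $\hat U=\infty$. Otherwise let $I_r^-=[w_--r,w_-)$ and $I_r^+=(w_+,w_++r]$, and define

$$\hat p_\pm=\sup_{r>0}\left\{\frac{\underline P(I_r^\pm)}{r}-\frac{Mr}{2}\right\},\qquad A(X;b_-,b_+)=\int_0^X\max\{b_--Mz,\ b_+-M(X-z),\ 0\}\,dz,$$

$$\hat U=\sup\{X\ge0:A(X;\hat p_-,\hat p_+)\le\overline P(W)\}-|W|.$$

**Theorem 4.** *Suppose Assumptions 1 and 2 hold. Then $\hat L\to L(G)$ in probability. Moreover, the following statements hold together with probability at least $1-\alpha/(2n+1)$.*

*(i) $\Upsilon_W(G)\subseteq[\hat L/\Delta,\hat U/\Delta]$.*

*(ii) Suppose the kink is exact, $f_0(k)\ge c_0>0$, and $\bar\rho\ge c_0$ on $[G(v),G(v')]$. Then $\hat L\ge D(v,v')-C\gamma^{2/3}$, where $C$ depends only on $M$ and $c_0$.*

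*(iii) If $W$ is compact and $U_W(G)<\infty$, then $\hat U\le U_W(G)+C'\gamma^{2/3}$ for all large $n$, where $C'$ does not depend on $n$.*

*In particular, $L(G)-\hat L=O_P((\log n/n)^{1/3})$ if the kink is exact, $f_0>0$, and $G$ has an $M$-Lipschitz PDF on each tail.*

The constant in (ii) does not depend on the distribution of the error. The tail condition holds for bounded errors by Lemma 1(a). By (A.3) below, it holds for normal errors whenever the Lipschitz constant of $f_0$ is below $M$.

## 5 Illustration With the EITC Schedule

The following population calculation uses the first kink of the Earned Income Tax Credit, where $\Delta=\log1.34$. Let the kink be exact, $\varepsilon=0.5$, $M=0.5$, and $f_0=1/4$ on $[k-1,k+1]$. Without errors, the BMS set is $[0.47,0.54]$.

Now let $e$ be uniform on $[-0.1,0.1]$. The mass point disappears. The observed PDF is about $0.433$ within $0.1$ of the kink and equals $1/4$ on the rest of $[k-0.7,k+0.7]$. Over the ranks of the hump, $\bar\rho^2$ is a tent and $\bar\rho$ peaks at about $0.325$. Hence $L(G)=\underline T(\tfrac14,\tfrac14,B+0.05)-0.2\approx0.101$. The table compares the lower bounds on the elasticity.

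| Half-width of window | Block bound, Corollary 1(iii) | Sharp bound, Theorem 1 |
|---|---|---|
| 0.1 | 0.35 | 0.35 |
| 0.2 | 0.16 | 0.35 |
| 0.3 | negative | 0.35 |
| no window | not available | 0.35 |

Without being told the support of the error, the sharp bound matches the block bound that uses the true support. With that support as the window, the upper bound is $0.84$.

## 6 Conclusion

A limit on the slope of the latent density remains informative when bunching is diffuse. The BMS bounds extend, in closed form and sharply, to unknown smoothing of the kink and unknown log-concave errors. Only the upper bound requires knowing how far the frictions reach.

The analysis keeps a common elasticity and a common perceived schedule. It also attributes every violation of the slope restriction to the tax, so heaping at round numbers needs separate treatment. Sharp lower bounds for additive errors outside the log-concave class remain open.

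## A Appendix

### A.1 Errors and Smoothing - Proof of Lemma 1

(a) The PDF $h(x)=\mathbb Ef_0(x-e)$ is $M$-Lipschitz. By (1) and independence,

$$G(v)=\mathbb E\,F_0\big(v-e+a(v-e)\big),\qquad\text{so}\qquad H(v)\le G(v)\le H(v+T).$$

If $v<w_-$, then $v-e<k_-$ and $a(v-e)=0$. If $v\ge w_+$, then $v-e\ge k_+$ and $a(v-e)=T$.

(b) If $e=0$, take $\tilde a=a$. Otherwise let $g$ be the PDF of $e$, and fix $\tau\in[0,T]$. The function $\varphi(z)=F_0(z+a(z))-F_0(z+\tau)$ is nonpositive on $Z_-=\{a\le\tau\}$ and nonnegative on $Z_+=\{a>\tau\}$. The set $Z_-$ lies to the left of $Z_+$. With $S_\pm(v)=\int_{Z_\pm}|\varphi(z)|\,g(v-z)\,dz$,

$$G(v)-H(v+\tau)=S_+(v)-S_-(v).$$

For $z<z'$ and $v<v'$, log-concavity gives $g(v-z')\,g(v'-z)\le g(v-z)\,g(v'-z')$. Multiply by $|\varphi(z)\varphi(z')|$ and integrate over $z\in Z_-$ and $z'\in Z_+$. This yields $S_+(v)S_-(v')\le S_-(v)S_+(v')$. Consequently,

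$$G(v)>H(v+\tau)\quad\Longrightarrow\quad G(v')\ge H(v'+\tau)\ \text{ for all }v'\ge v.\tag{A.1}$$

Define

$$\tilde a(v)=\min\{\tau\in[0,T]:G(z)\le H(z+\tau)\text{ for all }z\le v\}.$$

The set is closed and contains $T$, so the minimum exists. The function $\tilde a$ is nondecreasing, and $G(v)\le H(v+\tilde a(v))$.

If $\tilde a(v)=0$, equality follows from $G\ge H$. If $\tilde a(v)>0$, then each $\tau\in[0,\tilde a(v))$ has some $z\le v$ with $G(z)>H(z+\tau)$. By (A.1), $G(v)\ge H(v+\tau)$. Letting $\tau\uparrow\tilde a(v)$ gives equality. $\square$

### A.2 Densities as Functions of Rank - Proof of Lemma 2

(a) Integrate $|(h^2)'|=2h|h'|\le2Mh$.

(b) The function $R$ is continuous and strictly increasing. Since $\rho$ is continuous, the difference quotients of $R$ at $u$ converge to $1/\rho(u)\in(0,\infty]$. Thus $R^{-1}$ has the continuous derivative $h=\rho\circ R^{-1}$, and

$$|h(x')^2-h(x)^2|\le2M\left|\int_x^{x'}h\right|.$$

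On $\{h>0\}$ this makes $h$ locally Lipschitz, with $|h'|\le M$ a.e. A continuous nonnegative function that is $M$-Lipschitz on each component of $\{h>0\}$ is $M$-Lipschitz. $\square$

The remaining proofs use three properties of the envelope.

**Lemma A.1.** *For every CDF $G$:*

*(a) $\bar\rho^2$ is $2M$-Lipschitz and at most $M$.*

*(b) $\bar\rho(G(v))\le p(v)$ for a.e. $v$.*

*(c) The following holds, and the infimum may be restricted to continuity points of $G$:*

$$\bar\rho(u)^2=\inf_{v<v'}\left\{\left(\frac{G(v')-G(v)}{v'-v}\right)^2+2M\max_{z\in\{v,v'\}}|u-G(z)|\right\}.$$

*Proof.* (a) Each function of $u$ inside the braces in (2) is $2M$-Lipschitz. Since $p$ is integrable, its essential infimum on every half-line is zero. Hence $\bar\rho(u)^2\le2M\min\{u,1-u\}$.

(b) Outside one null set of $v$, we have $\bar\rho(u)^2\le p(v)^2+2M|u-G(v)|$ for all rational $u$. By continuity this holds for all $u$. Take $u=G(v)$.

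(c) Since $\int_v^{v'}p\le G(v')-G(v)$, the function $p$ is at most the secant slope on a subset of $(v,v')$ of positive measure. This gives "$\le$". For "$\ge$", fix a point $v$ of differentiability and let $v'\downarrow v$ along continuity points. $\square$

### A.3 Sharp Bounds - Proof of Theorem 1

**Step 1: the lower bound.** Take any model that generates $G$, and let $x(v)=v+\tilde a(v)$ as in Lemma 1. Wherever $\tilde a$ is differentiable, hence a.e.,

$$p(v)=h(x(v))\,[1+\tilde a'(v)]\ge h(x(v)).$$

By Lemma 2(a), $h(x)^2\le p(v)^2+2M|H(x)-G(v)|$ for all $x$ and a.e. $v$. Therefore

$$h(x)\le\bar\rho(H(x))\quad\text{for all }x.\tag{A.2}$$

Substituting $u=H(x)$ gives

$$\int_{G(v)}^{G(v')}\frac{du}{\bar\rho(u)}=\int_{[x(v),x(v')]\cap\{h>0\}}\frac{h(x)}{\bar\rho(H(x))}\,dx\le x(v')-x(v)\le v'-v+T.$$

This proves (i).

**Step 2: necessary conditions for compact $W$.** Lemma 1(a) gives (C1), together with

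$$H(w_-)=u_-,\qquad h(w_-)=p_-,\qquad H(w_++T)=u_+,\qquad h(w_++T)=p_+.$$

Letting $v\uparrow w_-$ and $v\downarrow w_+$ in (2) shows that $\bar\rho(u_\pm)\le p_\pm$. Inequality (A.2) gives the reverse, so (C2) holds. Letting $v\uparrow w_-$ with $v'=w_+$ in (3) gives $\int_{u_-}^{u_+}du/\bar\rho-|W|\le L(G)$. Since $L(G)\le T$, (C3) holds.

By Lemma 2(a), $|p_+^2-p_-^2|\le2MB_W$. Hence the lines $p_-^2-2M(u-u_-)$ and $p_+^2-2M(u_+-u)$ cross at some $u_0\in[u_-,u_+]$. Their height there is

$$\theta_0=(p_-^2+p_+^2)/2-MB_W,$$

and their maximum is $\theta_0+2M|u-u_0|$. Lemma 2(a) then gives $h(x)^2\ge\theta_0+2M|H(x)-u_0|$ on $[w_-,w_++T]$. If $\theta_0>0$, it follows that

$$T+|W|\le\int_{u_-}^{u_+}\frac{du}{(\theta_0+2M|u-u_0|)^{1/2}}=\frac{p_-+p_+-2\sqrt{\theta_0}}{M}.$$

Thus $T\le U_W(G)$. This paragraph does not use log-concavity.

**Step 3: constructing models.** Now let $G$ have $p>0$ a.e. on $W$.

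- If $W=\mathbb R$, assume $L(G)<\infty$, since otherwise (ii) follows from (i). Set $J=(0,1)$.
- If $W$ is compact, assume (C1)–(C3). Set $J=[u_-,u_+]$.

Call $\rho$ *admissible* if it satisfies the hypotheses of Lemma 2(b) on $J$, if $\rho\le\bar\rho$, and, for compact $W$, if $\rho(u_\pm)=p_\pm$. The envelope $\bar\rho$ is admissible.

Take an admissible $\rho$ and a primitive $R$ of $1/\rho$. The function $R\circ G$ is finite and nondecreasing on $W$. Applying the chain rule to $G=R^{-1}\circ(R\circ G)$ gives

$$p=\rho(G)\,(R\circ G)'\quad\text{a.e. on }W.$$

Since $p>0$ and $\rho(G)\le p$ a.e., we have $(R\circ G)'\ge1$ a.e. The increments of a nondecreasing function are at least the integrals of its derivative. Hence

$$a(v)=R(G(v))-v$$

is nondecreasing and right-continuous on $W$.

*Case $W=\mathbb R$.* Let $T(\rho)=a(\infty)-a(-\infty)$, and suppose it is finite. Normalize $R$ so that $a(-\infty)=0$. Then $R$ maps $(0,1)$ onto $\mathbb R$, and $F_0=R^{-1}$ belongs to $\mathcal F_M$ by Lemma 2(b).

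*Case $W$ compact.* Let $T(\rho)=\int_Jdu/\rho-|W|$, and normalize $R(u_-)=w_-$. Then $0\le a(w_-)\le a(w_+)=T(\rho)$. Extend $a$ by $0$ to the left of $W$ and by $T(\rho)$ to the right. Define

$$F_0(x)=\begin{cases}G(x),&x<w_-,\\ R^{-1}(x),&w_-\le x\le w_++T(\rho),\\ G(x-T(\rho)),&x>w_++T(\rho).\end{cases}$$

The pieces agree at the junctions, and so do their derivatives because $\rho(u_\pm)=p_\pm$. Hence $F_0\in\mathcal F_M$.

In both cases $G(v)=F_0(v+a(v))$ for all $v$. By (1), the model with $\varepsilon=T(\rho)/\Delta$, $s=s_0-a/\varepsilon$, and $e=0$ generates $G$. (If $\varepsilon=0$, use the exact kink for $s$.) It satisfies both assumptions, so $T(\rho)/\Delta\in\Upsilon_W(G)$.

Definition (3) gives $T(\bar\rho)\le L(G)$, and Step 1 gives the reverse. The lower bound is therefore attained, and the formula for $L(G)$ in (iii) holds.

**Step 4: all other values.** For compact $W$, define $u_0$ and $\theta_0$ as in Step 2. Condition (C2) and Lemma A.1(a) ensure that $u_0\in J$ and that $\bar\rho(u)^2\ge\theta_0+2M|u-u_0|$ on $J$, with equality at $u_\pm$. For $W=\mathbb R$, set $u_0=1/2$ and $\theta_0=0$. For $\theta\ge\max\{\theta_0,0\}$, let

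$$\rho_\theta(u)^2=\min\{\bar\rho(u)^2,\ \theta+2M|u-u_0|\}.$$

Almost everywhere, $0\le1/\rho_\theta-1/\bar\rho\le(2M|u-u_0|)^{-1/2}$, and the right side is integrable. Thus $\rho_\theta$ is admissible, and

$$T(\rho_\theta)=L(G)+\int_J\left(\frac1{\rho_\theta}-\frac1{\bar\rho}\right)du.$$

This is finite, and it is continuous in $\theta$ by dominated convergence. It equals $L(G)$ for large $\theta$.

If $\theta_0>0$, then $T(\rho_{\theta_0})=U_W(G)$. The intermediate value theorem gives all of $[L(G),U_W(G)]$.

If $\theta_0\le0$, we obtain $[L(G),T(\rho_0)]$ in the same way. In the model built from $\rho_0$, the PDF $f_0$ vanishes at $x_0=R(u_0)$. Cut $f_0$ at $x_0$ and insert an interval of any length $Z>0$ on which it is zero. The result is still an $M$-Lipschitz PDF.

Choose $v_0\in W$ with $G(v_0^-)\le u_0\le G(v_0)$. Then $v+a(v)\le x_0$ for $v<v_0$, and $v+a(v)\ge x_0$ for $v\ge v_0$. The new PDF and the displacement $a+Z\,\mathbb I\{v\ge v_0\}$ therefore generate the same $G$, with total displacement $T(\rho_0)+Z$. $\square$

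### A.4 Comparison With Earlier Bounds - Proof of Corollary 1

For compact $W$, let

$$\rho_W(u)^2=\min\{p_-^2+2M(u-u_-),\ p_+^2+2M(u_+-u)\}.$$

If $|p_+^2-p_-^2|\le2MB_W$, direct integration gives $\int_{u_-}^{u_+}du/\rho_W=\underline T(p_-,p_+,B_W)$.

(i) Let $W=\{k\}$, and assume (C1), which BMS maintain. Lemma 2(a), applied to $G$ on each side of $k$, shows that $\bar\rho=\rho_W$ on $[u_-,u_+]$. So (C2) is equivalent to $|p_+^2-p_-^2|\le2MB$, and it implies (C3). The endpoints are $\underline T/\Delta$ and $\overline T/\Delta$.

(ii) By Theorem 1(ii), $L(G)=0$ if and only if $0\in\Upsilon_{\mathbb R}(G)$. The models with $\varepsilon=0$ generate exactly $\mathcal F_M$.

(iii) The upper bound was proved in Step 2 without log-concavity. Lemmas 1(a) and 2(a) give $h\le\rho_W(H)$ on $[w_-,w_++T]$, so $\int_{u_-}^{u_+}du/\rho_W\le T+|W|$. Finally, $\bar\rho(u_\pm)\le p_\pm$ and Lemma A.1(a) give $\bar\rho\le\rho_W$, which yields the comparison with $L(G)$. $\square$

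### A.5 The Cost of Frictions - Proof of Theorem 2

Set $k=0$.

(i) The first inequality is Theorem 1(i). The distribution of $\tilde y$ is $B$ times that of $e$, plus a part with density $\tilde f(v)=\mathbb Ef_y(v-e)$. Since $|f_y(x)-c|\le M(|x|+T)$, we have $|\tilde f(v)-c|\le4M\delta$ for $|v|\le2\delta$.

Let $\pi=\mathbb P(|e|>\delta)$. By averaging over $(\delta,2\delta)$ and using Lemma A.1(b), we can pick $v$ in that interval with

$$\bar\rho(G(v))\le p(v)\le c+4M\delta+B\pi/\delta.$$

The interval $[-\delta,v]$ has length $\ell\le3\delta$. Its probability $m$ satisfies

$$m\ge B(1-\pi)+c\ell-12M\delta^2.$$

On its ranks, $\bar\rho(u)^2\le p(v)^2+2M(G(v)-u)$. Therefore

$$X:=\int_0^m\frac{dz}{(p(v)^2+2Mz)^{1/2}}\le L(G)+\ell\le4\delta.$$

Evaluating the integral and solving for $m$ gives

$$m=p(v)X+\frac{MX^2}2\le c\,[L(G)+\ell]+24M\delta^2+4B\pi.$$

The two bounds on $m$ imply $B-cL(G)\le36M\delta^2+5B\pi$. The claim follows because $cT\le B+MT^2/2$.

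(ii) By Corollary 1(i), $L(F_y)$ is the BMS value, and $F_y$ is generated by a frictionless model with total displacement $L(F_y)$. Adding $e$ to that model generates $G$. So $L(G)\le L(F_y)$ by Theorem 1(i).

As $e\to0$, $G$ converges to $F_y$ at every point other than $0$. By Lemma A.1(c), the upper limit of the envelope of $G$ is at most the envelope of $F_y$. Apply Fatou's lemma to $D(v,v')$ with $v<0<v'$, and then let $v,v'\to0$. This gives $\liminf L(G)\ge L(F_y)$.

(iii) Here $B=cT$, and $f_y$ is $(M/2)$-Lipschitz on $\mathbb R$ and equals $c$ on $[-\sigma,\sigma]$. Let $\eta=M\sigma^2/(2cT)\le1$. Let $\xi$ be independent of $y$, equal to zero with probability $1-\eta$, and otherwise drawn from the PDF $(\sigma-|v|)_+/\sigma^2$.

Then $y+\xi$ has mass $B'=cT-M\sigma^2/2$ at zero. Elsewhere it has density

$$\mathbb Ef_y(v-\xi)+\tfrac M2(\sigma-|v|)_+,$$

which is $M$-Lipschitz and equals $c'=c+M\sigma/2$ at zero.

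Let $T'\ge0$ solve $c'T'+MT'^2/4=B'$. Cut this density at zero and insert $c'+M\min\{x,T'-x\}$ on $[0,T']$. The result is an $M$-Lipschitz PDF. With an exact kink and total displacement $T'$, it produces an income $y'$ distributed as $y+\xi$.

Let $\zeta$ be an independent standard normal variable. Then $y+(\xi+\sigma\zeta)$ and $y'+\sigma\zeta$ have the same distribution. The PDF $g$ of $\xi+\sigma\zeta$ is log-concave, because $|\xi|\le\sigma$ implies

$$(\log g)''(v)=-\sigma^{-2}+\sigma^{-4}\operatorname{Var}(\xi\mid\xi+\sigma\zeta=v)\le0.$$

Both errors have moment generating function at most $\exp(\lambda^2\sigma^2)$, which gives the tail bound. Finally,

$$c(T-T')=\frac{M\sigma^2}2+\frac{M\sigma T'}2+\frac{MT'^2}4.$$

Either $T'\le T/2$, or the right side is at least $M(\sigma^2+T^2)/16$. $\square$

### A.6 Errors That Affect Only Bunchers - Proof of Theorem 3

*Necessity.* In model (4), $f_0(v+T\,\mathbb I\{v>k\})\le p(v)$ a.e., with equality outside $W$. The Lipschitz condition then gives $\underline f_T\le f_0\le\bar f_T$. Also $\int_{w_-}^{w_++T}f_0=B_W$. Hence (5) holds.

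*Sufficiency.* At the two endpoints, $\bar f_T\le p_\pm\le\underline f_T$. Under (5), both functions therefore equal $p_\pm$ there. Some convex combination of them has integral $B_W$. Extend it by $p$ on the left and by $p(\cdot-T)$ on the right to obtain an $M$-Lipschitz PDF $f_0$.

The argument of Lemma A.1(b) shows that the implied $f_y$ is at most $p$ a.e. So $dG-f_y\,dv$ is a nonnegative measure on $W$ with mass $B=\int_k^{k+T}f_0$. Normalize it to be the distribution of $k+e$, taking $e=0$ if $B=0$. This model generates $G$.

*Closed form.* Let $\psi_T$ equal $q$ to the left of $k$, equal $q(\cdot-T)$ to the right of $k+T$, and equal

$$\min\{q_-+M(x-k),\ q_++M(k+T-x)\}$$

in between. Then $\bar f_T\le\psi_T$, with equality when $T\ge T_1:=|q_+-q_-|/M$.

The area of the middle piece is strictly increasing in $T$. At $T_1$ it is $|q_+^2-q_-^2|/(2M)\le E$, and it equals $E$ at $T_*=\underline T(q_-,q_+,E)\ge T_1$. So the last inequality in (5) holds exactly when $T\ge T_*$.

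For such $T$, the function $\bar f_T$ is nonnegative and $M$-Lipschitz with end values $p_\pm$, so it dominates $\underline f_T$. Moreover,

$$\int\underline f_T=\frac{p_-^2+p_+^2-2\mu^2}{2M},\qquad\mu=\tfrac12\big(p_-+p_+-M(T+|W|)\big)_+.$$

This is at most $B_W$ exactly when $T\le U_W(G)$. $\square$

### A.7 Confidence Intervals - Proof of Theorem 4

Let $P$ be the distribution of $\tilde y$. I use the Vapnik–Chervonenkis relative deviation inequalities (Boucheron et al., 2005, Theorem 5.1). For a class of sets with shatter coefficient $S$, each of

$$\sup_I\frac{P(I)-P_n(I)}{\sqrt{P(I)}}\qquad\text{and}\qquad\sup_I\frac{P_n(I)-P(I)}{\sqrt{P_n(I)}}$$

exceeds $2[\log(4S(2n)/\beta)/n]^{1/2}$ with probability at most $\beta$.

For intervals, $S(2n)\le(2n+1)^2$. Take $\beta=\alpha/(4n+2)$. With probability at least $1-\alpha/(2n+1)$, all intervals $I$ satisfy

$$\big|\sqrt{P(I)}-\sqrt{P_n(I)}\big|\le\gamma\qquad\text{and}\qquad|P(I)-P_n(I)|\le\gamma.$$

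Work on this event.

*Coverage.* Lemma A.1(c) gives $\hat\rho\ge\bar\rho$, and the range of integration in $\hat L$ lies within $[G(v),G(v')]$. So $\hat L\le L(G)$. For compact $W$, (C1) gives $\hat p_\pm\le p_\pm$. Any model that generates $G$ then has

$$A(T+|W|;\hat p_-,\hat p_+)\le\int_{w_-}^{w_++T}h=B_W\le\overline P(W),$$

so $T\le\hat U$. This proves (i).

*Consistency.* We have $\hat\rho\le\rho^{(\gamma)}$, where

$$\rho^{(\gamma)}(u)^2=\inf_{v<v'}\left\{\frac{\big(\sqrt{P((v,v'])}+2\gamma\big)^4}{(v'-v)^2}+2M\Big[\max_{z\in\{v,v'\}}|u-G(z)|+2\gamma\Big]\right\}.$$

For all $v\le v'$, it follows that

$$\hat L\ge\int_{[G(v)+2\gamma,\ G(v')-2\gamma]}\frac{du}{\rho^{(\gamma)}(u)}-(v'-v).$$

By Lemma A.1(c), $\rho^{(\gamma)}\downarrow\bar\rho$ as $\gamma\downarrow0$. The right side thus tends to $D(v,v')$ by monotone convergence. Together with $\hat L\le L(G)$, this gives consistency.

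*Part (ii).* We may assume $\gamma\le1$, because $\hat L\ge0$ and $D(v,v')\le1/c_0$. Set $r=\gamma^{2/3}$.

Let $j=f_0(k+T)-f_0(k)$. Lemma 2(a) gives $|j|\le2MB/c_0$. Write $f_y=f_c+j\,\mathbb I\{\cdot>k\}$, where $f_c$ is $M$-Lipschitz. If $e$ has PDF $g$ and CDF $F_e$, then $G$ has PDF

$$p(z)=\mathbb Ef_c(z-e)+jF_e(z-k)+Bg(z-k),\qquad\text{with}\quad Bg(z-k)\le p(z).\tag{A.3}$$

A log-concave PDF is unimodal. Let $I$ be whichever of $(z-r,z]$ and $(z,z+r]$ points away from a mode of $g(\cdot-k)$. Then $g(\cdot-k)\le g(z-k)$ on $I$, and (A.3) gives

$$P(I)/r\le p(z)+Mr+2Mr\,p(z)/c_0.$$

If $e=0$, the same inequality holds for the interval pointing away from $k$.

Since $\bar\rho^2\le M$, only points with $p(z)^2\le2M$ matter in (2). For these points, $P(I)\le Cr$. Since $\gamma/\sqrt r=r$, we also have $(\sqrt{P(I)}+2\gamma)^2/r\le p(z)+Cr$. Here $C$ denotes constants that depend only on $M$ and $c_0$.

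It follows that $(\rho^{(\gamma)})^2\le\bar\rho^2+Cr$. Hence $1/\bar\rho-1/\rho^{(\gamma)}\le Cr/(2c_0^3)$ on $[G(v),G(v')]$. Trimming the range of integration costs at most $4\gamma/c_0$. This proves (ii).

*Part (iii).* Using $r=\gamma^{2/3}$ in the definition of $\hat p_\pm$ gives $\hat p_\pm\ge p_\pm-Cr$. For $\gamma\le1$, we also have $\overline P(W)\le B_W+8\gamma$.

At $X_*=U_W(G)+|W|$, the function $A(\cdot\,;p_-,p_+)$ equals $B_W$ and has right derivative $\sqrt{\theta_0}>0$. Replacing $p_\pm$ by $\hat p_\pm$ lowers its value at $X$ by at most $CrX$. So $A(X_*+C'r;\hat p_-,\hat p_+)>\overline P(W)$ for a large enough $C'$ and all large $n$. Since $A$ is nondecreasing in $X$, (iii) follows.

*The final claim.* Since $f_0>0$, we have $h>0$ and $p>0$. By (A.2), $\bar\rho>0$ on $(0,1)$.

Suppose $p$ is $M$-Lipschitz on $[K,\infty)$. For $v,z\ge K$, Lemma 2(a) gives

$$p(v)^2\le p(z)^2+2M|G(v)-G(z)|.$$

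For large $v$ this also holds for every $z<K$, because $p(v)\to0$ while $G(v)-G(K)$ has a positive limit. Hence $\bar\rho(G(v))=p(v)$ far in the right tail. The left tail is symmetric.

By Step 3 of Section A.3, $D(v,v')$ is nondecreasing as the interval expands. By the preceding paragraph, it is eventually constant. The supremum in (3) is therefore attained on a bounded interval, and part (ii) applies to that interval. $\square$
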